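\documentclass[graybox]{svmult}

\usepackage[english]{babel}
\usepackage{amssymb,amstext,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\band}{\operatorname{band}}
\newcommand{\bd}{\operatorname{bd}}

\begin{document}

\title*{Zero-depth thresholds for bands on multidimensional domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{The $m$-band depth of a function $f:T\to\R^d$ is the
probability that $j$ random functions enclose it, with any $m$ values
of the argument considered jointly. For smooth non-degenerate random
functions on a $p$-dimensional domain, there is a threshold $J_m$ such
that the depth vanishes identically if $j<J_m$ and is positive at all
smooth functions if $j\geq J_m$. The threshold depends neither on the
distribution nor on the shape of the domain. It equals $dm+1$ for
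$p=1$, and is asymptotic to $(d+1)m$ for $p=2$ and to $(d+p)m$ for
$p\geq3$. The last two rates hold on all compact manifolds.}

\section{Introduction}
\label{sec:intro}

A statistical \emph{depth} orders observations from the centre of a
distribution outwards. The simplicial depth \cite{liu90} does so by
the probability that a point of $\R^d$ is covered by a random convex
hull. The dimension dictates how many observations should generate
this hull. For a distribution with a positive density, $d$
observations cover a given point with probability zero, and $d+1$
observations cover it with a positive probability.

For functional data, the convex hull is usually replaced by the band of
$j$ functions, see \cite{lr09,lslg14}, and \cite{gen14} for surfaces
and images. A band checks one value of the argument at a time and so
says little about shape. Cascos and Molchanov \cite{cm18} therefore
introduced $m$-bands, which check $m$ values jointly. They pointed out
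that their depth comes with no canonical value of $j$. They showed that
it is zero for $\R^d$-valued functions with absolutely continuous
marginals if $j\leq dm$, and worked with $j\geq dm+1$. This leaves
open how many functions are really needed on an infinite domain.
Other degeneracy results concern the half-space depth \cite{kz13}, or
the ordinary band depth of mixing sequences and Feller processes
\cite{cc14}, and do not answer this question.

In this paper we answer it for smooth random functions on a domain
$T\subset\R^p$. We show that there is a number $J_m$, determined by
$m$, $d$ and $p$ alone, that plays the role of $d+1$. With fewer than
$J_m$ generating functions every function has depth zero, and with
$J_m$ of them every smooth function has a positive depth
(Theorem~\ref{thm:threshold}). We then prove that
\begin{displaymath}
  \lim_{m\to\infty}\frac{J_m}{m}=
  \begin{cases}
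    d, & p=1,\\
    d+1, & p=2,\\
    d+p, & p\geq3,
  \end{cases}
\end{displaymath}
see Theorem~\ref{thm:growth}. Thus, the choice $j=dm+1$ is right for
curves, while for large $m$ grey-scale images need about twice as many
functions, and three-dimensional scans four times as many. On a compact
manifold, the topology does not affect the leading term
(Theorem~\ref{thm:manifold}).

The threshold is related to a classical problem of Borsuk \cite{bor57}.
A continuous map $\R^p\to\R^N$ is called $m$-regular if it takes any
$m$ distinct points to linearly independent vectors, and the problem is
to find the smallest possible $N$. The topological lower bounds in
\cite{chi79,ch78} do not exceed $pm$. Buczy\'nski, Januszkiewicz,
Jelisiejew and Micha{\l}ek \cite{bjjm19} constructed such maps with
$N=(p+1)(m-1)$ in general, and with $N=p(m-1)+1$ if $p\leq2$ or
$m\leq9$. For $d=1$, the number $J_m-1$ is the smallest $N$ for which a
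map on $T$ can be $m$-regular together with all its small
$C^{m-1}$-perturbations. Our result solves this stable version of the
problem asymptotically. For $p\geq3$, the answer is the larger of the
two rates from \cite{bjjm19}.

Several tools are borrowed. Colliding points are handled by Kergin
interpolation, as was done for zeros of Gaussian fields in
\cite{al23,gs24}. Shrinking the domain and then projecting generically
is the method of \cite{bjjm19}. The lower bound on $J_m$ requires
approximating \emph{every} differential operator of a given order by
finite differences with few real nodes. This is a local, vector-valued
relative of the maximal Waring rank problem. There, the general
argument of \cite{bt15} gives twice the generic rank, and complex
ternary forms are treated in \cite{dp16}. We avoid the factor two by an
explicit arrangement of interlaced grids. Copies of it are joined by a
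real variant of the degenerations used in \cite{dra08,dum07}.

\section{Bands and limits of point evaluations}
\label{sec:limits}

\subsubsection*{Dual description of $m$-bands}

Fix $m,d\geq1$ and a compact set $T\subset\R^k$. Let $\EE$ consist of
the restrictions to $T$ of functions $\R^k\to\R^d$ with bounded
continuous derivatives of orders $0,\dots,m-1$. It is a separable
Banach space under the quotient norm. If $k=p$ and $T$ has interior
points, we call $T$ a \emph{$p$-dimensional domain}.

Following \cite{cm18}, a function $f:T\to\R^d$ belongs to
$\band_m(f_1,\dots,f_j)$ if, whatever $t_1,\dots,t_m\in T$ are chosen,
$(f(t_1),\dots,f(t_m))$ is a convex combination of the $j$ vectors
$(f_i(t_1),\dots,f_i(t_m))$. For independent $\xi_1,\dots,\xi_j$ with
distribution $P$ on $\EE$, the $m$-band depth is
\begin{displaymath}
  \bd_m^{(j)}(f;P)=\mathbf{P}\{f\in\band_m(\xi_1,\dots,\xi_j)\}\,.
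\end{displaymath}
An \emph{$m$-point functional} with nodes $t_i$ and weights
$a_i\in\R^d$ is given by
\begin{displaymath}
  u(f)=\sum_{i=1}^m\langle a_i,f(t_i)\rangle\,.
\end{displaymath}
Zero weights and repeated nodes are allowed. By the separation theorem
in $\R^{dm}$, we have $f\in\band_m(f_1,\dots,f_j)$ if and only if
\begin{equation}
  \label{eq:dual}
  \min_i u(f_i)\leq u(f)\leq\max_i u(f_i)
\end{equation}
for all $m$-point functionals $u$ with nodes in $T$.

Let $\Pi$ be the space of polynomials $\R^k\to\R^d$ of degree at most
$m-1$, and let $\tau f\in\Pi$ be the Taylor polynomial of $f$ at the
origin. Write $\|u\|$ for the norm of $u$ on $\EE$, and $|u|$ for a
Euclidean norm of its restriction to $\Pi$.

\begin{lemma}
  \label{lem:kergin}
  \begin{enumerate}
  \item There is $c>0$ such that $c^{-1}|u|\leq\|u\|\leq c|u|$ for all
    $m$-point functionals with nodes in $T$.
  \item If the nodes of $m$-point functionals $u_l$ tend to the origin
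    and $u_l\to\varphi$ on $\Pi$, then $u_l(f)\to\varphi(\tau f)$ for
    each $f$ of class $C^{m-1}$ near the origin.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The Kergin interpolant \cite{ker80,mic80} of $f$ at $t_1,\dots,t_m$ is
  \begin{displaymath}
    Lf(x)=\sum_{r=0}^{m-1}\int_{\Delta_r}
    D^rf\Big(\sum_{i=1}^{r+1}\theta_it_i\Big)[x-t_1,\dots,x-t_r]\,
    \mathrm{d}\theta\,,
  \end{displaymath}
  where the $r$-dimensional simplex $\Delta_r$ of probability vectors
  has mass $1/r!$. It belongs to $\Pi$ and agrees with $f$ at all
  nodes, so that $u(f)=u(Lf)$. The formula shows that $Lf$ is bounded
  by the $C^{m-1}$-norm of $f$ uniformly over nodes in $T$, whence
  $\|u\|\leq c|u|$. The other inequality holds because restriction
  maps $\Pi$ continuously to $\EE$. The formula also shows that
  $Lf\to\tau f$ as the nodes tend to the origin.
\end{proof}

Denote by $\Sigma_m\subset\Pi^*$ the cone of all limits $\varphi$
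described in the lemma, and write $\varphi(f)$ for $\varphi(\tau f)$.
These are the differential operators at the origin that can be
approximated by finite differences with $m$ nodes. The cone is a real
vector-valued version of the set of limiting secants from
\cite{bjjm19}. Let $\Sigma_m(T)\subset\Sigma_m$ consist of the limits
obtained when $u_l$ has its nodes in $\varepsilon_lT$ for some
$\varepsilon_l\downarrow0$.

For scalar polynomials $g$ and $\R^d$-valued polynomials $f$, the
bilinear form $u_l(gf)$ has rank at most $m$. Passing to the limit in
its minors, we see that
\begin{equation}
  \label{eq:rank}
  \operatorname{rank}\big[(g,f)\mapsto\varphi(gf)\big]\leq m\,,
  \qquad\varphi\in\Sigma_m\,.
\end{equation}

\begin{definition}
  \label{def:J}
  Polynomials $v_1,\dots,v_N\in\Pi$ \emph{detect} a cone
  $\Gamma\subset\Pi^*$ if no non-zero $\varphi\in\Gamma$ vanishes on
  all of them. For $k=p$, put $J_m=N+1$, where $N$ is the smallest
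  number of polynomials that detect $\Sigma_m$.
\end{definition}

The number $J_m$ depends only on $m$, $d$ and $p$.

\subsubsection*{Stable systems}

Call $v_1,\dots,v_N\in\EE$ a \emph{stable system} on $T$ if, for some
$c>0$,
\begin{equation}
  \label{eq:stable}
  \max_i|u(v_i)|\geq c\|u\|
\end{equation}
for all $m$-point functionals with nodes in $T$.

Call a system \emph{interpolating} if no non-zero functional of this
kind vanishes on it. For $d=1$, this says that $(v_1,\dots,v_N)$ is an
$m$-regular map. A system is stable if and only if all systems near it
in $\EE^N$ are interpolating. Indeed, \eqref{eq:stable} is an open
condition. If it fails, take $u$ with $\|u\|=1$ and all $u(v_i)$ small,
and $g\in\EE$ with $u(g)=1$ and $\|g\|\leq2$. Then $u$ vanishes on the
nearby system $v_i-u(v_i)g$.

\begin{proposition}
  \label{prop:shrink}
  If $v_1,\dots,v_N\in\Pi$ detect $\Sigma_m(T)$, then the functions
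  $v_i(\varepsilon\,\cdot)$ form a stable system on $T$ for some
  $\varepsilon>0$. On a $p$-dimensional domain, the smallest size of a
  stable system is $J_m-1$.
\end{proposition}
\begin{proof}
  There is $\varepsilon>0$ such that
  $\max_i|u(v_i)|\geq\varepsilon|u|$ for all $m$-point functionals
  with nodes in $\varepsilon T$. Otherwise, counterexamples with
  $|u|=1$ and $\varepsilon\downarrow0$ would accumulate at a non-zero
  element of $\Sigma_m(T)$ that vanishes on all $v_i$. For $u$ with
  nodes in $T$, apply this inequality to
  $f\mapsto u(f(\varepsilon\,\cdot))$. Since the dilation is an
  automorphism of $\Pi$, Lemma~\ref{lem:kergin} yields
  \eqref{eq:stable}.

  In particular, a domain carries a stable system of size $J_m-1$.
  Conversely, translate the domain so that the origin is an interior
  point. Passing to the limit in \eqref{eq:stable} shows that the
  Taylor polynomials of a stable system detect $\Sigma_m$.
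\end{proof}

\section{The zero-depth threshold}
\label{sec:threshold}

\subsubsection*{Regular distributions}

\begin{definition}
  A distribution $P$ on $\EE$ is \emph{regular} if it charges every
  non-empty open set, and the vector of all derivatives of orders
  $0,\dots,m-1$ at some interior point of $T$ has an absolutely
  continuous law.
\end{definition}

On a domain, every non-degenerate Gaussian measure on $\EE$ is regular.
This covers fields with independent components whose covariance is
squared exponential, or Mat\'ern of smoothness greater than $m-1$.
Indeed, a non-zero element of $\EE^*$ is a compactly supported
Schwartz distribution, and its variance is positive because the
spectral density is positive. Regularity is preserved by mixing, by
equivalent changes of measure, and by adding an arbitrary independent
random element of $\EE$.

\subsubsection*{Zero and positive depth}

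\begin{proposition}
  \label{prop:positive}
  If a compact set $T$ carries a stable system of size $N$, and $P$
  charges all non-empty open subsets of $\EE$, then
  $\bd_m^{(j)}(f;P)>0$ for all $f\in\EE$ and $j\geq N+1$.
\end{proposition}
\begin{proof}
  Put $v_{N+1}=-(v_1+\dots+v_N)$. The numbers
  $u(v_1),\dots,u(v_{N+1})$ sum to zero, so by \eqref{eq:stable} their
  maximum is at least $c\|u\|/N$. With a positive probability,
  $\|\xi_i-f-v_i\|<c/N$ for all $i\leq N+1$. On this event,
  $\max_iu(\xi_i)\geq u(f)$ for all $u$. Applying this also to $-u$
  gives \eqref{eq:dual}.
\end{proof}

\begin{theorem}
  \label{thm:threshold}
  Let $T$ be a $p$-dimensional domain and let $P$ be regular.
  \begin{enumerate}
  \item If $j<J_m$, then $\bd_m^{(j)}(f;P)=0$ for every function
    $f:T\to\R^d$.
  \item If $j\geq J_m$, then $\bd_m^{(j)}(f;P)>0$ for every $f\in\EE$.
  \end{enumerate}
\end{theorem}
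\begin{proof}
  The second statement follows from Propositions~\ref{prop:shrink}
  and~\ref{prop:positive}.

  For the first one, assume that the origin is the interior point at
  which the derivatives have a density. For each $\varphi\in\Sigma_m$,
  fix an approximating sequence $u_l$ with nodes in $T$, and put
  $F(\varphi)=\limsup_lu_l(f)\in[-\infty,\infty]$. If
  $f\in\band_m(\xi_1,\dots,\xi_j)$, then \eqref{eq:dual} and
  Lemma~\ref{lem:kergin} show that $(\tau\xi_1,\dots,\tau\xi_j)$ lies
  in the closed set
  \begin{displaymath}
    \big\{(g_1,\dots,g_j)\in\Pi^j:\;
    \min_i\varphi(g_i)\leq F(\varphi)\leq\max_i\varphi(g_i)
    \text{ for all }\varphi\in\Sigma_m\big\}\,.
  \end{displaymath}
  Fix the differences $g_i-g_j$, $i<j$. There are fewer than $J_m-1$
  of them, so some non-zero $\varphi\in\Sigma_m$ vanishes on all of
  them. The condition then forces $\varphi(g_j)=F(\varphi)$, which
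  confines $g_j$ to a hyperplane or to the empty set. By Fubini's
  theorem, the displayed set has Lebesgue measure zero. It remains to
  recall that $(\tau\xi_1,\dots,\tau\xi_j)$ has a density.
\end{proof}

\section{Growth of the threshold}
\label{sec:growth}

Put $\kappa=\min(p,2^{p-1}-1)$. Thus, $\kappa=0$ for $p=1$, $\kappa=1$
for $p=2$, and $\kappa=p$ for $p\geq3$. In this section, constants
depend only on $d$ and $p$.

\begin{theorem}
  \label{thm:growth}
  If $p=1$, then $J_m=dm+1$. If $p\geq2$ and $m\geq2$, then
  \begin{equation}
    \label{eq:main}
    (d+\kappa)m-c\,m^{1-1/p}\log m\;\leq\;J_m\;\leq\;(d+\kappa)m+1\,.
  \end{equation}
\end{theorem}

For $p=1$, Lagrange interpolation at $m$ distinct nodes near the origin
shows that $\Sigma_m$ is the whole space $\Pi^*$, which has dimension
$dm$. From now on, $p\geq2$.

\subsubsection*{Upper bound}

We use standard facts on the dimension of semialgebraic sets, see
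\cite[Sec.~2.8]{bcr98}.

\begin{lemma}
  \label{lem:generic}
  A semialgebraic cone $\Gamma\subset\Pi^*$ of dimension at most $N$
  is detected by $N$ polynomials.
\end{lemma}
\begin{proof}
  The tuples $(\varphi,v_1,\dots,v_N)$ with $\varphi\in\Gamma$,
  $|\varphi|=1$ and $\varphi(v_i)=0$ for all $i$ form a set of
  dimension at most $N-1+N(\dim\Pi-1)<N\dim\Pi$. Its projection cannot
  cover $\Pi^N$.
\end{proof}

The $m$-point functionals depend polynomially on $(d+p)m$ parameters,
and $\Sigma_m$ lies in the closure of their family. Hence,
$J_m\leq(d+p)m+1$.

Let $p=2$ and $0\neq\varphi\in\Sigma_m$. By \eqref{eq:rank}, the
complex polynomials $g$ such that $\varphi(gf)=0$ for all $f$ form an
ideal $I$ of codimension $r\leq m$, which contains all monomials of
degree $m$. Ideals of codimension $r$ in $\CC[x,y]$ whose only zero is
the origin form a variety of dimension $r-1$, see \cite{bri77}. Given
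$I$, the functional $\varphi$ lies in the $dr$-dimensional dual of
$(\CC[x,y]/I)^d$. Thus, $\Sigma_m$ is contained in a semialgebraic cone
of dimension at most $(d+1)m-1$, and
\begin{equation}
  \label{eq:plane}
  J_m\leq(d+1)m\qquad\text{if }p=2\,.
\end{equation}

\subsubsection*{Null rules}

A real cone may be detected by far fewer polynomials than its
dimension, but a linear space may not. We will find in $\Sigma_m$ a
linear space of almost the full dimension.

For a finite set $A\subset\mathbb{Z}^p$, consider the moment map
\begin{displaymath}
  (a_i,t_i)_{i=1}^r\mapsto
  \Big(\sum_{i=1}^ra_it_i^\alpha\Big)_{\alpha\in A}\in(\R^d)^A\,,
  \qquad a_i\in\R^d,\;t_i\in(0,\infty)^p\,.
\end{displaymath}
A \emph{null rule} for $A$ is a zero of this map at which its
differential is surjective. Let $\rho(A)$ be the smallest number $r$ of
nodes in a null rule, with $\rho(\emptyset)=0$. The change of variables
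$a_i\mapsto a_it_i^{-\beta}$ shows that $\rho(A+\beta)=\rho(A)$.

\begin{lemma}
  \label{lem:cut}
  If $A'\subset\{\alpha_l\leq q\}$ and $A''\subset\{\alpha_l\geq q+1\}$
  for some coordinate $l$ and integer $q$, then
  $\rho(A'\cup A'')\leq\rho(A')+\rho(A'')$. Furthermore,
  $\rho(A)\leq|A|$ for each $A$.
\end{lemma}
\begin{proof}
  Take null rules for $A'$ and $A''$. Let $G'_\alpha$ and $G''_\alpha$
  be their moments of order $\alpha$, regarded as functions of two
  separate groups of variables. In the second group, multiply the
  $l$th coordinates of the nodes by $\lambda^2$ and the weights by
  $\lambda^{-2q-1}$, where $\lambda>0$. The joint moment becomes
  \begin{displaymath}
    G'_\alpha+\lambda^{2(\alpha_l-q)-1}G''_\alpha\,.
  \end{displaymath}
  The exponent is negative on $A'$ and positive on $A''$. Divide the
  components indexed by $A''$ by the corresponding powers of
  $\lambda$. The resulting map is polynomial in $1/\lambda$, and at
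  $1/\lambda=0$ it is the product of the moment maps of $A'$ and
  $A''$. By the implicit function theorem, it has a zero with a
  surjective differential for all large $\lambda$.

  A single node of weight zero is a null rule for a singleton. The
  last claim follows by induction on $|A|$.
\end{proof}

The next construction is the main step. It needs both
$\kappa+1\leq2^{p-1}$ and $\kappa\leq p$, which explains the value of
$\kappa$.

\begin{proposition}
  \label{prop:box}
  For each integer $K\geq1$, the box
  \begin{displaymath}
    A_K=\{0,\dots,2K-2\}^{p-1}\times\{0,\dots,(d+\kappa)K-2\}
  \end{displaymath}
  satisfies $\rho(A_K)\leq d\,2^{p-1}K^p$.
\end{proposition}
\begin{proof}
  For a finite set $Y\subset\R$ and $y\in Y$, put
  $\omega_Y(y)=\prod_{y'\in Y\setminus\{y\}}(y-y')^{-1}$. These are
  the coefficients of the divided difference, so that
  \begin{equation}
    \label{eq:dd}
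    \sum_{y\in Y}\omega_Y(y)y^e=0\,,\qquad 0\leq e\leq|Y|-2\,.
  \end{equation}
  Choose disjoint sets $X_0,X_1\subset(0,\infty)$ of $K$ points each,
  with union $X$. Choose pairwise disjoint sets
  $Z_\sigma\subset(0,\infty)$, $\sigma\in\{0,1\}^{p-1}$, of $dK$
  points each, with union $Z$. The nodes are the $d\,2^{p-1}K^p$
  points of the grids
  \begin{displaymath}
    X_{\sigma_1}\times\dots\times X_{\sigma_{p-1}}\times Z_\sigma\,,
    \qquad\sigma\in\{0,1\}^{p-1}\,.
  \end{displaymath}
  A node $(x,z)$ from the grid with index $\sigma$ gets the weight
  \begin{displaymath}
    \Big(\prod_{l=1}^{p-1}(-1)^{\sigma_l}\omega_X(x_l)\Big)
    \omega_Z(z)\,b(z)\,,\qquad
    b(z)=\big(1,z^{\kappa K},\dots,z^{(d-1)\kappa K}\big)\,.
  \end{displaymath}

  \emph{The moments vanish.} By \eqref{eq:dd}, for $e\leq2K-2$ the sum
  $\mu_e=(-1)^i\sum_{x\in X_i}\omega_X(x)x^e$ is the same for $i=0$
  and $i=1$. Therefore, the moment of order $\alpha\in A_K$ equals
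  \begin{displaymath}
    \mu_{\alpha_1}\cdots\mu_{\alpha_{p-1}}
    \sum_{z\in Z}\omega_Z(z)z^{\alpha_p}b(z)\,.
  \end{displaymath}
  It is zero by \eqref{eq:dd}, since the degree of $z^{\alpha_p}b(z)$
  is at most
  \begin{displaymath}
    (d+\kappa)K-2+(d-1)\kappa K=(\kappa+1)dK-2\leq2^{p-1}dK-2=|Z|-2\,.
  \end{displaymath}

  \emph{The differential is surjective.} A vector orthogonal to its
  image is the coefficient vector of an $\R^d$-valued polynomial $f$,
  with exponents in $A_K$, such that
  \begin{equation}
    \label{eq:double}
    f(x,z)=0\,,\qquad\langle b(z),\partial_lf(x,z)\rangle=0\,,
    \quad l=1,\dots,p\,,
  \end{equation}
  at all nodes. We have to show that $f=0$.

  Fix $\sigma$ and $y\in X_{\sigma_1}\times\dots\times
  X_{\sigma_{p-1}}$. Since $f(y,\cdot)$ vanishes on $Z_\sigma$,
  \begin{displaymath}
    f(y,z)=g(z)\prod_{z'\in Z_\sigma}(z-z')\,,
  \end{displaymath}
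  where $g$ is an $\R^d$-valued polynomial of degree less than
  $\kappa K$. By \eqref{eq:double} with $l=p$, the scalar polynomial
  $\psi(z)=\langle b(z),g(z)\rangle$ vanishes on $Z_\sigma$.

  Let $\sigma'$ differ from $\sigma$ only in the $l$th coordinate, and
  let $z\in Z_{\sigma'}$. The polynomial
  \begin{displaymath}
    x\mapsto\langle b(z),
    f(y_1,\dots,y_{l-1},x,y_{l+1},\dots,y_{p-1},z)\rangle
  \end{displaymath}
  has degree at most $2K-2$. By \eqref{eq:double}, it has a double
  zero at each of the $K$ points of $X_{\sigma'_l}$, so it vanishes
  identically. Taking $x=y_l$ gives $\psi(z)=0$, since
  $z\notin Z_\sigma$.

  There are $p-1$ choices of $\sigma'$, so $\psi$ has at least $pdK$
  zeros. Its degree is less than $\kappa dK\leq pdK$, whence $\psi=0$.
  The components of $g$ contribute disjoint sets of monomials to
  $\psi$, so that $g=0$. We have shown that $f(y,\cdot)=0$ for all
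  $y\in X^{p-1}$. As $|X|=2K$, this implies $f=0$.
\end{proof}

Let $S_s$ be the set of non-negative multi-indices $\alpha$ with
$|\alpha|\leq s$.

\begin{proposition}
  \label{prop:simplex}
  For $s\geq2$,
  \begin{equation}
    \label{eq:simplex}
    \rho(S_s)\leq\frac{d}{d+\kappa}|S_s|+c\,s^{p-1}\log s\,.
  \end{equation}
\end{proposition}
\begin{proof}
  A \emph{brick} of size $K$ is a translate of
  $\{0,\dots,2K-1\}^{p-1}\times\{0,\dots,(d+\kappa)K-1\}$. Cutting off
  its last layer in each direction removes $O(K^{p-1})$ points and
  leaves a translate of $A_K$. By Lemma~\ref{lem:cut} and
  Proposition~\ref{prop:box}, a brick $B$ of size $K$ satisfies
  \begin{equation}
    \label{eq:brick}
    \rho(B)\leq\frac{d}{d+\kappa}|B|+O(K^{p-1})\,.
  \end{equation}
  Enclose $S_s$ in a brick whose size is a power of two from $[s,2s)$.
  Whenever a brick of size greater than one meets both $S_s$ and its
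  complement, split it by coordinate cuts into $2^p$ bricks of half
  the size. A brick that is split meets the hyperplane $|\alpha|=s$,
  so only $O((s/K)^{p-1})$ bricks of size $K$ ever appear.

  By Lemma~\ref{lem:cut}, $\rho(S_s)$ is at most the sum of
  $\rho(B\cap S_s)$ over the final bricks. For those inside $S_s$, use
  \eqref{eq:brick}. The error terms add up to $O(s^{p-1})$ for each of
  the $O(\log s)$ sizes. The other final bricks that meet $S_s$ have
  size one, and contain $O(s^{p-1})$ points altogether.
\end{proof}

\subsubsection*{Lower bound}

\begin{proposition}
  \label{prop:linear}
  If $s\leq m-1$ and $\rho(S_s)\leq m$, then $\Sigma_m$ contains all
  functionals
  \begin{displaymath}
    f\mapsto\sum_{|\alpha|\leq s}
    \langle c_\alpha,\partial^\alpha f(0)\rangle/\alpha!\,,
    \qquad c_\alpha\in\R^d\,.
  \end{displaymath}
  Consequently, $J_m>d|S_s|$.
\end{proposition}
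\begin{proof}
  The moment map takes a bounded neighbourhood of a null rule onto a
  neighbourhood of zero. For small $\varepsilon>0$, there is therefore
  an $m$-point functional $u_\varepsilon$ with moments
  $\varepsilon^{s+1/2-|\alpha|}c_\alpha$, $\alpha\in S_s$, whose nodes
  and weights are bounded uniformly in $\varepsilon$. The functional
  \begin{displaymath}
    f\mapsto\varepsilon^{-s-1/2}u_\varepsilon(f(\varepsilon\,\cdot))
  \end{displaymath}
  has moments $c_\alpha$ for $|\alpha|\leq s$, and each of its higher
  moments is $O(\varepsilon^{1/2})$. Its nodes tend to the origin,
  which proves the first claim. A linear space of dimension $d|S_s|$
  cannot be detected by fewer than $d|S_s|$ polynomials.
\end{proof}

To finish the proof of Theorem~\ref{thm:growth}, it suffices to
consider large $m$. Take the largest $s$ for which the right-hand side
of \eqref{eq:simplex} is at most $m$. Then $s=O(m^{1/p})$, so that
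$s\leq m-1$. Since $|S_{s+1}|-|S_s|=O(s^{p-1})$, the maximality of $s$
gives
\begin{displaymath}
  d|S_s|\geq(d+\kappa)m-O(s^{p-1}\log s)\,.
\end{displaymath}
Proposition~\ref{prop:linear} now yields the lower bound in
\eqref{eq:main}.

\section{Functions on manifolds}
\label{sec:manifolds}

Let $T$ be a compact $C^\infty$-manifold, possibly with boundary. Then
$\EE=C^{m-1}(T,\R^d)$ for any smooth embedding of $T$ in a Euclidean
space. In the definition of a regular distribution, the derivatives are
taken in a chart at a point off the boundary.

\begin{theorem}
  \label{thm:manifold}
  Let $T$ have dimension $p\geq2$. There are numbers
  $J'_m=(d+\kappa)m+o(m)$, depending only on $T$, $d$ and $m$, such
  that, for each regular $P$, the depth $\bd_m^{(j)}(\cdot;P)$
  vanishes identically if $j<J_m$ and is positive on $\EE$ if
  $j\geq J'_m$. For $p\geq3$, one can take $J'_m=(d+p)m+1$.
\end{theorem}

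The zero-depth statement follows by restricting the functions to a
chart, since the first part of Theorem~\ref{thm:threshold} used only
the density of the derivatives. By Proposition~\ref{prop:positive}, it
remains to construct stable systems.

\subsubsection*{Algebraic models}

Embed $T$ in a closed manifold of the same dimension. By the
Nash--Tognoli theorem \cite[Sec.~14.1]{bcr98}, this manifold is
diffeomorphic to a non-singular real algebraic set. After resolving the
singularities of its projective closure, we may assume that $T$ lies in
the real locus of a smooth complex projective variety $Y$ of pure
dimension $p$, defined over $\R$. By Bertini's theorem, a generic
positive definite quadric meets $Y$ transversally. Use the second
Veronese embedding to make this quadric the hyperplane at infinity.
Then the real locus of $Y$ is a compact algebraic subset of some
$\R^k$.

The $m$-point functionals with nodes in this locus form a semialgebraic
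cone in $\Pi^*$ of dimension at most $(d+p)m$. By
Lemma~\ref{lem:generic}, its closure is detected by $(d+p)m$
polynomials. By compactness and Lemma~\ref{lem:kergin}, they form a
stable system on $T$. This settles the case $p\geq3$.

Let $p=2$. Denote by $R$ the quotient of $\CC[x_1,\dots,x_k]$ by the
top-degree forms of the polynomials that vanish on the affine part of
$Y$. It is a graded ring, and $\operatorname{Proj}R$ is the smooth
curve $D$ in which $Y$ meets the hyperplane at infinity. If $g$ is such
a polynomial of degree $e$, then $\varepsilon^eg(\cdot/\varepsilon)$
vanishes on $\varepsilon T$ and converges to the top-degree form of
$g$. Hence, each $\varphi\in\Sigma_m(T)$ defines a linear functional on
$R^d$.

Let $W_m$ be the complex algebraic cone of all functionals on $R^d$
that vanish in degrees at least $m$ and satisfy the rank bound in
\eqref{eq:rank}. It contains $\Sigma_m(T)$. In view of
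Lemma~\ref{lem:generic} and Proposition~\ref{prop:shrink}, the theorem
will follow from
\begin{equation}
  \label{eq:W}
  \dim W_m\leq(d+1)m+o(m)\,.
\end{equation}
The argument for \eqref{eq:plane} does not apply, since $R$ is singular
at the origin. We slice the cone by curves and show that the
singularity costs only $o(m)$.

\subsubsection*{Slicing a surface}

Fix a linear form $x$ whose zero set meets $D$ transversally. An
\emph{$(h,\ell)$-pair} consists of an ideal $I\supset x^\ell R$ and a
submodule $M\supset x^\ell R^d$ such that $R/I$ and $R^d/M$ are
supported at the origin and are free of rank $h$ over
$\CC[x]/(x^\ell)$. Put
\begin{displaymath}
  Q=R^d/(IM+x^\ell R^d)\,,\qquad q_i=\dim x^iQ/x^{i+1}Q\,.
\end{displaymath}

\begin{lemma}
  \label{lem:pair}
  There are finite numbers $c$ and $\ell_0(h)$, $h\geq0$, determined
  by $R$, $x$ and $d$, such that each $(h,\ell)$-pair satisfies
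  \begin{displaymath}
    \dim Q\leq(d+1)h\ell+c\min(\ell,\ell_0(h))\,.
  \end{displaymath}
\end{lemma}
\begin{proof}
  The sequence $q_i$ is non-increasing. It suffices to show that
  $q_0\leq(d+1)h+c$, and that $q_i\leq(d+1)h$ for $i\geq\ell_0(h)$.

  Let $\mathcal{O}$ be the completion of $R/xR$ at the origin. By
  transversality, $R/xR$ describes a reduced union of $e$ lines away
  from the origin, for some $e$. Restriction to these lines is a map
  $\mathcal{O}\to\mathcal{O}'=\CC[[y]]^e$ whose kernel and cokernel
  have finite dimensions $\delta$ and $\delta'$. The images
  $\bar I\subset\mathcal{O}$ and $\bar M\subset\mathcal{O}^d$ both have
  codimension $h$. A generic $g\in\bar I$ has the least possible order
  on each line, so that $g\mathcal{O}'=\bar I\mathcal{O}'$ has
  codimension at most $h+\delta'$. Multiplication by $g$ has the same
  index on $\mathcal{O}$ and on $\mathcal{O}'$, and its kernel on
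  $\mathcal{O}$ has dimension at most $\delta$. Thus,
  $\dim\mathcal{O}/g\mathcal{O}\leq h+\delta+\delta'$, and
  \begin{displaymath}
    q_0\leq\dim\mathcal{O}^d/g\bar M
    \leq d\dim\mathcal{O}/g\mathcal{O}+h
    \leq(d+1)h+d(\delta+\delta')\,.
  \end{displaymath}

  Suppose that no $\ell_0(h)$ exists. Then, for each $\ell$, the set
  $B_\ell$ of $(h,\ell)$-pairs with $q_{\ell-1}>(d+1)h$ is non-empty.
  The members of a pair contain all elements of degree at least
  $h\ell$, so $B_\ell$ is a constructible subset of a product of
  Grassmannians. Reduction modulo $x^\ell$ maps $B_{\ell+1}$ to
  $B_\ell$ and has a constructible graph. Over $\CC$, a decreasing
  sequence of non-empty constructible sets has a non-empty
  intersection. Applying this to the images of the sets $B_\ell$, and
  then successively to the fibres, gives a compatible sequence of
  pairs, one from each $B_\ell$.

  Put $R'=R\otimes_{\CC[x]}\CC[[x]]$. The inverse limits of the two
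  quotients are free of rank $h$ over $\CC[[x]]$. By Nakayama's lemma,
  they have the form $R'/I'$ and $(R')^d/M'$. The module
  $Q'=(R')^d/I'M'$ is finitely generated over $\CC[[x]]$, since
  $M'/I'M'$ is finitely generated over $R'/I'$. Its reductions modulo
  $x^\ell$ are the modules $Q$ of the chosen pairs, so its rank exceeds
  $(d+1)h$.

  On the other hand, $R'[1/x]$ is the coordinate ring of the smooth
  curve $D\setminus\{x=0\}$ over the field $\CC((x))$. On a smooth
  curve, the submodule $M'[1/x]$ is locally free of rank $d$. Hence,
  $M'/I'M'$ has rank $dh$ over $\CC[[x]]$, and $Q'$ has rank $dh+h$.
  This is a contradiction.
\end{proof}

We now prove \eqref{eq:W} by bounding tangent spaces to rank loci, as
is customary for catalecticant matrices, see \cite{ik99}. For
$\varphi\in W_m$ and $i\geq0$, let $r_i$ be the rank of the form
$(g,f)\mapsto\varphi(x^igf)$ on $R\times R^d$. Its left kernel is an
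ideal $I_i$, and its right kernel is a submodule $M_i$. Both increase
with $i$, and $r_m=0$. Since $g\in I_{i+1}$ if and only if $xg\in I_i$,
and likewise for $M_i$,
\begin{displaymath}
  h_i=r_i-r_{i+1}=\dim R/(I_i+xR)=\dim R^d/(M_i+xR^d)\,.
\end{displaymath}
The numbers $h_i$ are thus non-increasing, and their sum is
$r_0\leq m$.

Split $W_m$ into finitely many locally closed sets on which all $r_i$
are constant, and let $\varphi$ be a smooth point of one of them. The
derivative of a family of bilinear forms of constant rank vanishes on
the product of the left and right kernels. Therefore, each tangent
vector at $\varphi$ vanishes on
\begin{displaymath}
  U=\sum_{i=0}^mx^iI_iM_i\supset x^mR^d\,,
\end{displaymath}
and it suffices to bound $\dim R^d/U$.

For each value $h$ taken by $h_0,\dots,h_{m-1}$, let
$\{a,\dots,a+\ell_h-1\}$ be the indices at which it is taken. Then
$I_a+x^{\ell_h}R$ and $M_a+x^{\ell_h}R^d$ form an $(h,\ell_h)$-pair.
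Indeed, both quotients have dimension $r_a-r_{a+\ell_h}=h\ell_h$ and
are generated over $\CC[x]$ by $h$ elements. Multiplication by $x^a$
maps the module $Q$ of this pair onto
$(x^aR^d+U)/(x^{a+\ell_h}R^d+U)$. Sum over $h$, and use
Lemma~\ref{lem:pair} and $\sum_hh\ell_h\leq m$. For each $H\geq1$, this
gives
\begin{displaymath}
  \dim R^d/U\leq(d+1)m+c\sum_{h\leq H}\ell_0(h)+\frac{cm}{H}\,.
\end{displaymath}
Letting $m\to\infty$ and then $H\to\infty$ proves \eqref{eq:W}, and so
Theorem~\ref{thm:manifold}.

\section{Examples}
\label{sec:examples}

\subsubsection*{Exact thresholds}

\begin{example}[Two time instances]
  The first moments of a two-point functional are
  $(a_1+a_2)\otimes t_1+a_2\otimes(t_2-t_1)$. It follows that
  $\Sigma_2$ consists of the functionals
  $\langle a,f(0)\rangle+\langle a',Df(0)t\rangle$ with $a,a'\in\R^d$
  and $t\in\R^p$. A linear map $\Pi^*\to\R^N$ has no non-trivial zero
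  on $\Sigma_2$ if and only if it is injective in $a$ and, modulo the
  image of these vectors, has no zero with $a'\neq0$ and $t\neq0$.
  Hence, $J_2-d-1$ is the smallest $r$ for which there is a bilinear
  map $\R^d\times\R^p\to\R^r$ without zero divisors. In particular,
  $J_2=p+2$ if $d=1$. Finding this $r$ in general is a long-standing
  problem, see \cite[Ch.~12]{sha00}, and any exact formula for $J_m$
  would have to solve it.
\end{example}

\begin{example}[Images]
  Let $p=2$ and let $d$ be odd. If $\nu(m)$ is the number of ones in
  the binary expansion of $m$, then
  \begin{equation}
    \label{eq:odd}
    (d+1)m+1-\nu(m)\leq J_m\leq(d+1)m\,.
  \end{equation}
  The upper bound is \eqref{eq:plane}. For the lower one, let $\zeta$
  be the vector bundle over the space of $m$-point subsets of an open
  disc whose fibre consists of the real functions on the subset. Cohen
  and Handel \cite{ch78} showed that its dual Stiefel--Whitney class
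  in degree $m-\nu(m)$ is non-zero. Complex Lagrange interpolation
  trivialises $\zeta\oplus\zeta$, so the same holds for the sum of $d$
  copies of $\zeta$. A stable system of size $N$ embeds this sum in a
  trivial bundle of rank $N$. Therefore, $N-dm\geq m-\nu(m)$.

  By \eqref{eq:odd}, $J_m=(d+1)m$ whenever $m$ is a power of two.
  Colour images ($d=3$) thus need $j=16$ for $m=4$, while $dm+1=13$.
  For grey-scale images, $J_1,\dots,J_4$ equal $2,4,5,8$. Only
  $J_3\leq5$ needs a proof. A non-zero $\varphi\in\Sigma_3$ that
  vanishes on affine functions is a pure second-order operator, and
  its symmetric coefficient matrix has rank one by \eqref{eq:rank}.
  The trace of this matrix is non-zero, so $1$, $x$, $y$ and $x^2+y^2$
  detect $\Sigma_3$.
\end{example}

\begin{example}[Planar vector fields]
  Let $p=d=2$. Complex polynomials of degree less than $m$ provide an
  interpolating system of $2m=dm$ vector fields, so topology does not
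  obstruct the choice $j=dm+1$. Nevertheless, $J_m\sim3m$. The lower
  bound in Theorem~\ref{thm:growth} is thus an effect of stability,
  and it does not settle Borsuk's problem for merely continuous maps.
\end{example}

\subsubsection*{Samples and grids}

Consider a sample of size $n\geq j$ from a regular distribution on a
domain. The empirical depth of $f$ is the fraction of $j$-element
subsamples whose $m$-band contains $f$. If $j<J_m$, then by
Theorem~\ref{thm:threshold} an observation almost surely lies only in
the bands that it helps to generate. All observations then have the
same empirical depth $j/n$, and no ranking results, however large the
sample is. If $j\geq J_m$, the empirical depth of each $f\in\EE$ has a
positive limit by the law of large numbers for $U$-statistics. Our
arguments do not estimate the size of this limit.

Discretisation does not remove the threshold. For nested finite grids
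with a dense union, the depths of a continuous function computed on the
grids decrease to its depth on $T$. If $dm<j<J_m$, they may be positive
on every grid, but they converge to zero as the grid is refined.

\begin{thebibliography}{99}

\bibitem{al23} Ancona M, Letendre T (2023) Multijet bundles and
application to the finiteness of moments for zeros of Gaussian fields.
arXiv:2307.10659

\bibitem{bt15} Blekherman G, Teitler Z (2015) On maximum, typical and
generic ranks. Math Ann 362:1021--1031

\bibitem{bcr98} Bochnak J, Coste M, Roy MF (1998) Real Algebraic
Geometry. Springer, Berlin

\bibitem{bor57} Borsuk K (1957) On the $k$-independent subsets of the
Euclidean space and of the Hilbert space. Bull Acad Polon Sci Cl III
5:351--356

\bibitem{bri77} Brian\c{c}on J (1977) Description de
$\mathrm{Hilb}^n\,\CC\{x,y\}$. Invent Math 41:45--89

\bibitem{bjjm19} Buczy\'nski J, Januszkiewicz T, Jelisiejew J,
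Micha{\l}ek M (2019) Constructions of $k$-regular maps using finite
local schemes. J Eur Math Soc 21:1775--1808

\bibitem{cm18} Cascos I, Molchanov I (2018) Band depths based on
multiple time instances. In: The Mathematics of the Uncertain.
Springer, Cham. arXiv:1703.09269

\bibitem{cc14} Chakraborty A, Chaudhuri P (2014) On data depth in
infinite dimensional spaces. Ann Inst Statist Math 66:303--324

\bibitem{chi79} Chisholm ME (1979) $k$-regular mappings of
$2^n$-dimensional Euclidean space. Proc Amer Math Soc 74:187--190

\bibitem{ch78} Cohen FR, Handel D (1978) $k$-regular embeddings of the
plane. Proc Amer Math Soc 72:201--204

\bibitem{dp16} De Paris A (2016) The asymptotic leading term for
maximum rank of ternary forms of a given degree. Linear Algebra Appl
500:15--29

\bibitem{dra08} Draisma J (2008) A tropical approach to secant
dimensions. J Pure Appl Algebra 212:349--363

\bibitem{dum07} Dumnicki M (2007) Cutting diagram method for systems of
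plane curves with base points. Ann Polon Math 90:131--143

\bibitem{gs24} Gass L, Stecconi M (2024) The number of critical points
of a Gaussian field: finiteness of moments. Probab Theory Related
Fields 190:1167--1197

\bibitem{gen14} Genton MG, Johnson C, Potter K, Stenchikov G, Sun Y
(2014) Surface boxplots. Stat 3:1--11

\bibitem{ik99} Iarrobino A, Kanev V (1999) Power Sums, Gorenstein
Algebras, and Determinantal Loci. Lecture Notes in Mathematics 1721.
Springer, Berlin

\bibitem{ker80} Kergin P (1980) A natural interpolation of $C^K$
functions. J Approx Theory 29:278--293

\bibitem{kz13} Kuelbs J, Zinn J (2013) Concerns with functional depth.
ALEA Lat Am J Probab Math Stat 10:831--855

\bibitem{liu90} Liu RY (1990) On a notion of data depth based on random
simplices. Ann Statist 18:405--414

\bibitem{lr09} L\'opez-Pintado S, Romo J (2009) On the concept of depth
for functional data. J Amer Statist Assoc 104:718--734

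\bibitem{lslg14} L\'opez-Pintado S, Sun Y, Lin JK, Genton MG (2014)
Simplicial band depth for multivariate functional data. Adv Data Anal
Classif 8:321--338

\bibitem{mic80} Micchelli CA (1980) A constructive approach to Kergin
interpolation in $\R^k$: multivariate B-splines and Lagrange
interpolation. Rocky Mountain J Math 10:485--497

\bibitem{sha00} Shapiro DB (2000) Compositions of Quadratic Forms.
de Gruyter, Berlin

\end{thebibliography}

\end{document}
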